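# PROTO-DIFFERENTIABILITY OF GLOBAL MINIMIZERS OF RICHLY PARAMETERIZED $C^4$ FUNCTIONS ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of global minimizers of a nonconvex function is studied as a multifunction of the parameters in that function. It is shown to be proto-differentiable when the objective is of class $C^4$, the feasible set is polyhedral, minimizers exist and stay bounded near the given parameter, and the parameters include the coefficients of a linear term and of the quadratic term $|x|^2$. Neither uniqueness nor a second-order sufficient condition is assumed. The proto-derivative is determined exactly, and it can depend on fourth derivatives. The result fails without the quadratic parameter, even for $C^\infty$ data, and it fails for data that merely have Lipschitz third derivatives. Proto-differentiability extends to $C^4$ constraints with linearly independent active gradients, and to the nearest-point multifunctions of the sets they define.

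**Keywords:** Multifunctions, proto-differentiability, global optimization, sensitivity analysis, degenerate minimizers, proximal mappings.

## 1. Introduction

A parameterized optimization problem has a set of feasible points, a set of stationary points and a set of optimal points. Each is a multifunction of the parameter, and Rockafellar [1] named all three as motivation for proto-differentiability. He established the property for feasible points under a constraint qualification, and for stationary points over a polyhedron when all linear perturbations of the objective are present. The second result has been much extended, for instance by Levy and Rockafellar [2] and by Dontchev and Rockafellar [3]. It covers optimal points too when the problem is convex.

Our question concerns the remaining case. *Is there a fixed, finite supply of parameters whose presence makes the globally optimal solutions of a smooth nonconvex problem proto-differentiable?*

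There is reason to doubt it. Global optimality involves infinitely many comparisons, and any nonempty closed set is the set of minimizers of a $C^\infty$ function. Bolte, Lê, Pauwels and Vaiter [4] use this fact to show how irregular smooth bilevel programs can be. Positive results have accordingly rested on further hypotheses. The expansions of optimal solutions in Bonnans and Shapiro [5] rely on second-order conditions, and Shapiro's treatment of nonunique solutions [6] also imposes regularity. Proximal mappings have been differentiated for small steps under prox-regularity [7], and jointly in the point and the step under convexity [8]. More generally one has upper estimates of the tangent cone to the graph, as in Mehlitz and Zemkoho [9]. For semialgebraic data the proto-derivative exists by curve selection, but that argument does not identify it.

We show that a single parameter beyond the linear ones is enough. Let $f_0$ be of class $C^4$ and let $D$ be a polyhedral convex set. Then

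$$G(u,z,r)=\operatorname*{argmin}_{x\in D}\ \{f_0(u,x)-z\cdot x+\tfrac r2|x|^2\}\tag{1.1}$$

is proto-differentiable at every parameter near which its values are nonempty and uniformly bounded. A quadratic term with a variable coefficient is familiar from nonconvex duality [10], but here $r$ need not be large or even positive. The problem may remain nonconvex, with a Cantor set of degenerate minimizers.

We also calculate the proto-derivative. Two of the four conditions describing it are classical. The other two involve third and fourth derivatives, and both can be binding. To our knowledge, neither the existence theorem nor the formula has been obtained before.

The main theorem is stated in §2 and proved in §§3–4. Nonlinear constraints, proximal mappings and the sharpness of the hypotheses are treated in §5.

## 2. Rich Parameterizations and the Derivative Formula.

Let $G:\mathbb R^d\rightrightarrows\mathbb R^n$ and $\bar x\in G(\bar u)$. A pair $(\omega,\xi)$ belongs to the *contingent cone* to $\operatorname{gph}G$ at $(\bar u,\bar x)$ if the graph contains points $(\bar u,\bar x)+t(\omega,\xi)+o(t)$ for some sequence of values $t\downarrow0$. It belongs to the *derivative cone* if there are such points for all small $t>0$. Both cones are closed. Proto-differentiability at $\bar u$ relative to $\bar x$ means that they agree, and the common cone is then the graph of $G'_{\bar u,\bar x}$ [1, Proposition 2.2].

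Until §5 we take

$$G(u)=\operatorname*{argmin}_{x\in D}f(u,x),\qquad \bar x\in G(\bar u),\tag{2.1}$$

where $f:\mathbb R^d\times\mathbb R^n\to\mathbb R$ is of class $C^4$ and $D$ is closed. Two assumptions will be used.

**(A1)** The set $D$ coincides near $\bar x$ with a polyhedral convex set.

**(A2)** The sets $G(u)$, for $u$ near $\bar u$, are nonempty and lie in a common bounded set.

Of course (A2) holds if $D$ is compact. We describe the objective and its variation in a direction $\omega$ by

$$\varphi(y)=f(\bar u,\bar x+y)-f(\bar u,\bar x),\qquad
\psi_\omega(y)=[\nabla_uf(\bar u,\bar x+y)-\nabla_uf(\bar u,\bar x)]\cdot\omega .$$

**Definition 2.1.** The parameterization is *rich* at $(\bar u,\bar x)$ if the following hold.

**(R1)** The linear mapping $\omega\mapsto\nabla\psi_\omega(0)$ is onto $\mathbb R^n$.

**(R2)** For some $e\in\mathbb R^d$, one has $\nabla\psi_e(0)=0$, the matrix $\nabla^2\psi_e(0)$ is positive definite, and $\psi_e(x-\bar x)>0$ for all $x\in G(\bar u)\setminus\{\bar x\}$.

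Condition (R1) is the ample parameterization of [3]. Condition (R2) is the additional requirement.

**Proposition 2.2.** *The parameterization by $(u,z,r)$ in (1.1) is rich at every point of the graph.*

**Proof.** The direction $(0,\zeta,0)$ gives the function $-\zeta\cdot y$, and the direction $e=(0,\bar x,1)$ gives $\frac12|y|^2$. □

Write $T_D$ and $N_D$ for tangent and normal cones, and put

$$K=T_D(\bar x)\cap\nabla\varphi(0)^\perp,\qquad Q=\nabla^2\varphi(0).$$

Under (A1), the *critical cone* $K$ is polyhedral and $\varphi\ge0$ on $K$ near $0$. Hence $h\cdot Qh\ge0$ for $h\in K$. For $\xi\in K$, let $L(\xi)$ be the linear span of the smallest face of $K$ containing $\xi$. Given $\omega$, we abbreviate $\psi_\omega$ to $\psi$ and introduce the polynomials

$$q(\eta)=\tfrac12\eta\cdot Q\eta+\nabla\psi(0)\cdot\eta,\qquad
c(\eta)=\tfrac16\nabla^3\varphi(0)[\eta,\eta,\eta]+\tfrac12\eta\cdot\nabla^2\psi(0)\eta .$$

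**Theorem 2.3.** *Let $f$ be of class $C^4$ and $D$ closed. Suppose that (A1) and (A2) hold and that the parameterization is rich at $(\bar u,\bar x)$. Then the multifunction (2.1) is proto-differentiable at $\bar u$ relative to $\bar x$. One has $\xi\in G'_{\bar u,\bar x}(\omega)$ if and only if all of the following hold.*

*(a) $\psi(x-\bar x)\ge0$ for every $x\in G(\bar u)$.*

*(b) $\xi$ minimizes $q$ over $K$.*

*(c) $c(\eta)\ge c(\xi)+\nabla c(\xi)\cdot(\eta-\xi)$ for every minimizer $\eta$ of $q$ over $K$ that lies in $L(\xi)$.*

*(d) For every sequence $y^\nu\to0$ in $K\setminus\{0\}$ with $\varphi(y^\nu)=O(|y^\nu|^4)$ and $\operatorname{dist}(y^\nu,L(\xi))=O(|y^\nu|^2)$,*

$$\liminf_{\nu\to\infty}\ \frac{\psi(y^\nu)+\sqrt{2(\xi\cdot Q\xi)\,\varphi(y^\nu)}}{|y^\nu|^2}\ \ge\ 0.\tag{2.2}$$

The proof is given in §4. Condition (a) is the first-order selection among minimizers that goes back to Danskin [11], and (b) is the usual auxiliary quadratic program [5]. Condition (c) resolves ties in that program. Condition (d) accounts for competitors at distance of order $\sqrt t$ when the parameter moves by $t$. It depends only on the Taylor polynomials of $\varphi$ and $\psi$ of degrees 4 and 2, and it is vacuous if $h\cdot Qh>0$ on $K\setminus\{0\}$.

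The formula simplifies when $K$ is a subspace, as it is in unconstrained problems and under strict complementarity.

**Corollary 2.4.** *In Theorem 2.3, suppose $K$ is a subspace. Then $\xi\in G'_{\bar u,\bar x}(\omega)$ if and only if (a) holds, $\xi\in K$, $Q\xi+\nabla\psi(0)\perp K$, and*

$$S(h):=\nabla^3\varphi(0)[\xi,h,h]+h\cdot\nabla^2\psi(0)h\ge0\quad\text{for all }h\in K\text{ with }h\cdot Qh=0.\tag{2.3}$$

*In particular, the proto-derivative has convex graph.*

**Proof.** Here $L(\xi)=K$ and $q$ is convex on $K$, so (b) is the stated linear condition. For $h$ as in (2.3), the inequality $\varphi(sh)\ge0$ for small $s$ of both signs forces $\nabla^3\varphi(0)[h,h,h]=0$. Thus (c) becomes (2.3).

It remains to deduce (d). Drop the index $\nu$, and put $s=|y|$ and $\gamma=\frac12\xi\cdot Q\xi$. Passing to subsequences, we may suppose that $y/s\to h$ and $\varphi(y)/s^4\to\alpha$. Then $h\cdot Qh=0$. Fix $\tau>0$ and let $t=\tau s^2$. Taylor's formula and the linear condition give

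$$0\le\varphi(y-t\xi)=\varphi(y)-t\nabla\varphi(y)\cdot\xi+\gamma t^2+o(t^2),$$

$$\nabla\varphi(y)\cdot\xi=-\psi(y)+\tfrac12S(y)+O(s^3).$$

Dividing by $ts^2$ and using (2.3), we get $\liminf\psi(y)/s^2\ge-(\alpha/\tau+\gamma\tau)$. The supremum of the right side over $\tau$ is $-2\sqrt{\gamma\alpha}$, which proves (2.2). □

## 3. Estimates on the Critical Cone.

In this section and the next we assume (A1). After translating and subtracting $f(u,\bar x)$ from the objective, we may suppose that

$$\bar u=0,\qquad\bar x=0,\qquad f(u,0)\equiv0 .$$

On bounded sets we then have

$$f(u,x)=\varphi(x)+\psi_u(x)+O(|u|^2|x|).\tag{3.1}$$

The closed unit ball is denoted by $B$, and $C$ stands for various positive constants. Three known facts are needed.

* **Hoffman [12].** If two polyhedral convex sets $P_1,P_2$ meet, then $\operatorname{dist}(x,P_1\cap P_2)\le C[\operatorname{dist}(x,P_1)+\operatorname{dist}(x,P_2)]$ for all $x$.
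* **Robinson [13].** If the graph of a multifunction $H$ is a finite union of polyhedral convex sets, then $H(w)\subset H(0)+C|w|B$ for all $w$ near $0$.
* **Tarski–Seidenberg [14].** The image of a semialgebraic set under a real polynomial is a finite union of points and intervals.

We start with a form of the standard reduction to the critical cone.

**Proposition 3.1.** *If $(u,x)\in\operatorname{gph}G$ is near $(0,0)$, then $x\in K$ and $-\nabla_xf(u,x)\in N_K(x)$.*

**Proof.** Near $0$, the set $D$ agrees with the cone $T_D(0)$, which has finitely many generators $v_i$. The gradient $g=\nabla_xf(u,x)$ satisfies $g\cdot v_i\ge0$ and $g\cdot x=0$. If $v_i\notin K$, then $\nabla\varphi(0)\cdot v_i>0$, and so $g\cdot v_i>0$ by continuity. Such a generator cannot occur in a representation of $x$ with nonnegative coefficients. Hence $x\in K$, and the normality relation follows from $K\subset T_D(0)$. □

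Next we locate nearly stationary and nearly optimal points relative to the cone

$$Z=\{h\in K\mid h\cdot Qh=0\}.$$

**Proposition 3.2.** *The set $Z$ is a finite union of polyhedral convex cones, and*

$$x\cdot Qh\ge0\quad\text{for all }x\in K,\ h\in Z.\tag{3.2}$$

*For $x\in K$ and $v\in\mathbb R^n$ sufficiently small, one has*

$$\operatorname{dist}(x,Z)\le C(|x|^2+|v|)\quad\text{if }v-\nabla\varphi(x)\in N_K(x),\tag{3.3}$$

$$\operatorname{dist}(x,Z)\le C\big(|x|^2+\sqrt{\varphi(x)}\big).\tag{3.4}$$

**Proof.** Let $H(w)=\{h\in K\mid w-Qh\in N_K(h)\}$. Its graph is a finite union of polyhedral convex cones, one for each face of $K$. Every $h\in Z$ minimizes the quadratic form of $Q$ over $K$, so $Z\subset H(0)$. Conversely, $-Qh\in N_K(h)$ implies $h\cdot Qh=0$. Thus $Z=H(0)$, which gives the first assertion and (3.2).

Since $\nabla\varphi(0)\perp K$, the hypothesis in (3.3) says that $x\in H(w)$ for

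$$w=v-[\nabla\varphi(x)-\nabla\varphi(0)-Qx]=v+O(|x|^2).$$

Robinson's theorem now gives (3.3).

For (3.4), fix $\rho>0$ with $K\cap\rho B\subset D$, and let $x'$ minimize $\varphi+|\cdot-x|^2$ over $K\cap\rho B$. Then $|x'-x|^2\le\varphi(x)=O(|x|^2)$. For small $x$, the point $x'$ is therefore interior to $\rho B$, and (3.3) applies to it with $v=2(x-x')$. The triangle inequality completes the proof. □

Now fix $\omega$, write $a=\nabla\psi(0)$, and suppose that $\xi$ minimizes $q$ over $K$. Represent $K$ by finitely many inequalities $b_i\cdot x\ge0$, and let $I$ be the set of indices active at $\xi$. Then

$$L:=L(\xi)=\{h\mid b_i\cdot h=0\text{ for }i\in I\}.$$

The point $\xi$ is a local minimizer of $q$ on $L$. Consequently $Q$ is positive semidefinite on $L$, and

$$Q\xi+a\perp L,\qquad q(\xi)=-\gamma,\quad\text{where }\gamma:=\tfrac12\xi\cdot Q\xi\ge0 .$$

The set $L_0=\{h\in L\mid h\cdot Qh=0\}$ is thus a subspace, and the minimizers occurring in (c) form the polyhedron

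$$P=K\cap(\xi+L_0).$$

We also have

$$a\cdot h\ge0\ \text{ for }h\in Z,\qquad a\cdot h=0\ \text{ for }h\in L_0.\tag{3.5}$$

The first relation holds because $q$ is bounded below on $K$. The second holds because $a\cdot h=-\xi\cdot Qh$ for $h\in L$, and $Q$ is semidefinite on $L$.

**Proposition 3.3.** *For every $\varepsilon>0$ there is a $\kappa>0$ such that, for all $\eta\in K$,*

$$q(\eta)-q(\xi)+\varepsilon\operatorname{dist}(\eta,L)\ge\kappa\min\{\delta,\delta^2\},\quad\text{where }\delta=\operatorname{dist}(\eta,P).\tag{3.6}$$

**Proof.** We may assume $\delta>0$. Write $\eta=\hat\eta+\delta v$, where $\hat\eta$ is the nearest point of $P$ and $|v|=1$. Hoffman's bound for $K$ and $\xi+L_0$ gives $\operatorname{dist}(v,L_0)\ge1/C$.

Because $\hat\eta$ minimizes $q$ over $K$, both $q(\eta)-q(\hat\eta)$ and $\nabla q(\hat\eta)\cdot v$ are nonnegative. The left side of (3.6) is therefore at least

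$$\min\{\delta,\delta^2\}\,\big[\tfrac12\max\{v\cdot Qv,0\}+\varepsilon\operatorname{dist}(v,L)\big].$$

The expression in brackets is continuous and vanishes only on $L_0$. It has a positive lower bound on the compact set of unit vectors at distance at least $1/C$ from $L_0$. □

Finally we record an expansion about a moving point. Put

$$\begin{aligned}\beta(h)&=c(\xi+h)-c(\xi)-\nabla c(\xi)\cdot h\\
&=\tfrac12\nabla^3\varphi(0)[\xi,h,h]+\tfrac12h\cdot\nabla^2\psi(0)h+\tfrac16\nabla^3\varphi(0)[h,h,h].\end{aligned}$$

Condition (c) says that $\beta\ge0$ on $P-\xi$. If $u=t\omega+o(t)$ and $x=t\xi+o(t)$, then

$$\nabla_x^2f(u,x)=Q+t\big(\nabla^3\varphi(0)[\xi]+\nabla^2\psi(0)\big)+o(t),\qquad\nabla_x^3f(u,x)=\nabla^3\varphi(0)+O(t).$$

Taylor's formula with a fourth-order remainder gives, uniformly for $t|h|\le1$,

$$\begin{aligned}f(u,x+th)-f(u,x)={}&t\nabla_xf(u,x)\cdot h+\tfrac12t^2h\cdot Qh+t^3\beta(h)\\
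&+t^3|h|^2\big[o(1)+O\big(t(1+|h|)^2\big)\big].\end{aligned}\tag{3.7}$$

## 4. Calculation of the Tangent Cones.

The first half of the argument needs neither richness nor (A2).

**Proposition 4.1.** *Under (A1), every pair $(\omega,\xi)$ in the contingent cone satisfies (a)–(d).*

**Proof.** Along some sequence $t\downarrow0$ we have $x_t\in G(u_t)$, where $u_t=t\omega_t$, $x_t=t\xi_t$ and $(\omega_t,\xi_t)\to(\omega,\xi)$. By Proposition 3.1, $\xi_t\in K$ eventually, so $\xi\in K$.

For any $\eta_t\to\eta$ in $K$, formula (3.1) gives $f(u_t,t\eta_t)=t^2q(\eta)+o(t^2)$. The optimality of $x_t$ therefore yields (b), together with

$$f(u_t,x_t)=-\gamma t^2+o(t^2).\tag{4.1}$$

For $x\in G(0)$ we have $f(u_t,x)=t\psi(x)+o(t)$, and comparison with (4.1) yields (a).

Eventually every inequality of $K$ active at $\xi_t$ is active at $\xi$. Proposition 3.1 then implies

$$\nabla_xf(u_t,x_t)\perp L.\tag{4.2}$$

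Take $\eta\in P$ and $h=\lambda(\eta-\xi)\in L_0$ with $0<\lambda<1$. We have $b_i\cdot h=0$ for $i\in I$ and $b_i\cdot(\xi+h)>0$ for $i\notin I$. Hence $\xi_t+h\in K$ eventually, and $x_t+th$ is feasible. By (3.7) and (4.2), $\beta(h)\ge0$. Letting $\lambda\uparrow1$ gives (c).

Suppose that (d) fails for a sequence $y^\nu$. Passing to a subsequence, we can find $\alpha>0$ and $\mu$ with

$$\lim\frac{\varphi(y^\nu)}{|y^\nu|^4}<\alpha,\qquad\limsup\frac{\psi(y^\nu)}{|y^\nu|^2}<\mu<-2\sqrt{\gamma\alpha}.$$

Choose $\tau>0$ such that

$$\alpha/\tau+\mu+\gamma\tau<0.\tag{4.3}$$

The sizes of the $y^\nu$ need bear no relation to our sequence of values $t$, so we must first produce competitors of the right size. Let $\varphi_4$ and $\psi_2$ be the Taylor polynomials at $0$ of degrees 4 and 2. For a suitable $C$, the semialgebraic set

$$Y=\{y\in K\mid\varphi_4(y)\le\alpha|y|^4,\ \ \psi_2(y)\le\mu|y|^2,\ \ \operatorname{dist}(y,L)\le C|y|^2\}$$

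contains $y^\nu$ for all large $\nu$. By Tarski–Seidenberg, $\{|y|^2\mid y\in Y\}$ contains all sufficiently small positive numbers. We may thus select $y_t\in Y$ with $|y_t|^2=t/\tau$.

By (3.4), $\operatorname{dist}(y_t,Z)=O(t)$. Also $\operatorname{dist}(y_t,L)=O(t)$. Applying Hoffman's bound to $L$ and each of the finitely many pieces of $Z$, we obtain

$$y_t=h_t+O(t)\quad\text{with }h_t\in Z\cap L\subset L_0,\quad h_t=O(\sqrt t).$$

Let $a_t=\nabla\psi_{\omega_t}(0)$, so that $a_t\to a$. From (4.2),

$$0=\nabla_xf(u_t,x_t)\cdot h_t=x_t\cdot Qh_t+t\,a_t\cdot h_t+O(t^2|h_t|).$$

It follows by (3.2) that $a_t\cdot h_t\le o(t)$, while $a\cdot h_t=0$ by (3.5). Hence $(a_t-a)\cdot y_t\le o(t)$, and

$$\psi_{\omega_t}(y_t)=\psi(y_t)+(a_t-a)\cdot y_t+o(t)\le\mu t/\tau+o(t).$$

Combining this with (3.1) and (4.1), we find

$$f(u_t,y_t)-f(u_t,x_t)\le(t^2/\tau)\,[\alpha/\tau+\mu+\gamma\tau+o(1)].$$

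By (4.3) the right side is eventually negative, contrary to the optimality of $x_t$. □

For the converse, a small change in $\omega$ will make $t\xi$ the only global minimizer.

**Proposition 4.2.** *Under the hypotheses of Theorem 2.3, let $(\omega,\xi)$ satisfy (a)–(d). Arbitrarily near $\omega$ there is a vector $\omega'$ admitting an arc $u(t)=t\omega'+O(t^2)$ such that $G(u(t))=\{t\xi\}$ for all small $t>0$.*

**Proof.** We first construct a perturbation that breaks ties. A sufficiently large multiple $p$ of $\sum_{i\in I}b_i$ satisfies

$$p\perp L,\qquad p\cdot x\ge\operatorname{dist}(x,L)\ \text{ for all }x\in K.$$

By (R1) there is a $g$ with $\nabla\psi_g(0)=p$. Put $\chi=\psi_{g+\Lambda e}$, with $e$ as in (R2) and $\Lambda$ so large that $h\cdot\nabla^2\chi(0)h\ge4|h|^2$ for all $h$. For small $\rho>0$ we have

$$\chi(x)\ge\operatorname{dist}(x,L)+|x|^2\quad\text{for }x\in K\cap\rho B.\tag{4.4}$$

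We may also assume that $\psi_e\ge0$ on $\rho B$ and, by Proposition 3.1, that $G(0)\cap\rho B\subset K$. Increasing $\Lambda$ preserves these properties. Since $\psi_e>0$ on the compact set $G(0)\setminus\operatorname{int}\rho B$, we can arrange that

$$\chi>0\quad\text{on }G(0)\setminus\{0\}.\tag{4.5}$$

Fix any $\varepsilon>0$ and let $\omega'=\omega+\varepsilon(g+\Lambda e)$. The equation

$$\nabla_xf(u,t\xi)=\nabla\varphi(0)+t(Q\xi+a+\varepsilon p)\tag{4.6}$$

is satisfied by $u=t\omega'$ up to an error $O(t^2)$. By (R1) and the implicit function theorem, it has an exact solution $u(t)=t\omega'+O(t^2)$.

Suppose the assertion fails for this arc. By (A2), along some sequence $t\downarrow0$ there are bounded points $x_t\in G(u(t))$ with $x_t\ne t\xi$. Formula (3.1) gives $f(u(t),t\xi)=-\gamma t^2+O(t^3)$. The inequality $f(u(t),x_t)\le f(u(t),t\xi)$ therefore implies

$$\varphi(x_t)/t+\gamma t+\psi(x_t)+\varepsilon\chi(x_t)\le O(t|x_t|+t^2).\tag{4.7}$$

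As $\varphi\ge0$ on $D$, every cluster point $x$ of the $x_t$ lies in $G(0)$ and satisfies $\psi(x)+\varepsilon\chi(x)\le0$. By (a) and (4.5), it must be $0$. Thus $x_t\to0$, and Proposition 3.1 applies to $x_t$. After passing to a subsequence, we are in one of two cases.

*Case 1: $|x_t|^2/t\to0$.* Put

$$\eta=x_t/t\in K,\qquad h=\eta-\xi\ne0,\qquad\delta=\operatorname{dist}(\eta,P).$$

Then $\theta:=t(1+|h|)^2\to0$. Apply (3.7) at $(u(t),t\xi)$, noting that the replacement of $\omega$ by $\omega'$ adds at least $2\varepsilon|h|^2$ to $\beta(h)$. By (4.6), the first two terms on the right of (3.7) add up to $t^2[q(\eta)-q(\xi)+\varepsilon p\cdot\eta]$. Proposition 3.3 thus gives, for small $t$,

$$0\ge t^{-2}[f(u(t),x_t)-f(u(t),t\xi)]\ge\kappa\min\{\delta,\delta^2\}+t\beta(h)+\varepsilon t|h|^2.\tag{4.8}$$

Let $\hat h$ be the projection of $h$ on the convex set $P-\xi$, which contains $0$. Then $|\hat h|\le|h|$ and $|h-\hat h|=\delta$, and $\beta(\hat h)\ge0$ by (c). The polynomial $\beta$ has only quadratic and cubic terms, so $|\nabla\beta|\le C|h|(1+|h|)$ on the ball $|h|B$. Consequently

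$$t\beta(h)\ge-\sigma\delta,\qquad\text{where }\sigma=Ct|h|(1+|h|)\to0 .$$

Once $\sigma\le\kappa$, separate consideration of $\delta\le1$ and $\delta\ge1$ shows that

$$\kappa\min\{\delta,\delta^2\}-\sigma\delta\ge-\frac{\sigma^2}{4\kappa}=-\frac{C^2\theta}{4\kappa}\,t|h|^2 .$$

The right side of (4.8) is therefore eventually positive, a contradiction.

*Case 2: $t=O(s^2)$, where $s=|x_t|$.* Apply (3.3) with $v=\nabla\varphi(x_t)-\nabla_xf(u(t),x_t)=O(t)$. This gives $\operatorname{dist}(x_t,Z)=O(s^2)$, and hence $\psi(x_t)\ge-Cs^2$ by (3.5). From (4.4) and (4.7),

$$\varphi(x_t)/t+\gamma t+\psi(x_t)+\varepsilon\operatorname{dist}(x_t,L)+\varepsilon s^2\le O(s^3).\tag{4.9}$$

Every term on the left other than $\psi(x_t)$ is nonnegative. It follows that $\varphi(x_t)=O(ts^2)=O(s^4)$ and $\operatorname{dist}(x_t,L)=O(s^2)$. The points $x_t$ thus form one of the sequences tested in (d). But $\varphi(x_t)/t+\gamma t\ge2\sqrt{\gamma\varphi(x_t)}$, so (4.9) yields

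$$\psi(x_t)+2\sqrt{\gamma\varphi(x_t)}\le-\varepsilon s^2+O(s^3).$$

This contradicts (2.2). □

**Proof of Theorem 2.3.** Let $\Gamma$ be the set of pairs satisfying (a)–(d). By Proposition 4.1, $\Gamma$ includes the contingent cone. By Proposition 4.2, each element of $\Gamma$ is a limit of elements of the derivative cone. That cone is closed and lies within the contingent cone, so the three sets are equal. □

## 5. Applications in Optimization.

Richness survives a nonlinear change of the variable $x$. This allows us to treat curved constraints that move with the parameter.

**Theorem 5.1.** *Let $G(u,z,r)$ be the set of global minimizers of*

$$f_0(u,x)-z\cdot x+\tfrac r2|x|^2$$

*over a set $D(u)$, where $f_0$ is of class $C^4$. Suppose the values of $G$ are nonempty and uniformly bounded near $\bar w=(\bar u,\bar z,\bar r)$. Assume one of the following.*

*(i) $D(u)$ is a fixed polyhedral convex set.*

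*(ii) $D(u)$ is defined by finitely many constraints $f_i(u,x)\le0$ or $f_i(u,x)=0$ of class $C^4$, and at every point of $G(\bar w)$ the $x$-gradients of the active constraints are linearly independent.*

*Then $G$ is proto-differentiable at $\bar w$ relative to every $\bar x\in G(\bar w)$.*

**Proof.** Case (i) follows from Proposition 2.2 and Theorem 2.3.

In case (ii), at any $x^*\in G(\bar w)$ we can complete the active constraint functions to a coordinate system. This produces a local $C^4$ diffeomorphism $(u,y)\mapsto(u,X(u,y))$ with $X(\bar u,0)=x^*$, under which feasibility means that $y$ lies in a fixed polyhedral cone.

Since $G(\bar w)$ is compact, we can choose finitely many such mappings $X_j$, with cones $T_j$ and small closed cubes $W_j$ centered at $0$, so that the sets $X_j(\bar u,\operatorname{int}W_j)$ cover it. We may require that $X_0(\bar u,0)=\bar x$ and that $\bar x\notin X_j(\bar u,W_j)$ for $j\ne0$.

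The points $X_0(u,0)$ are feasible and tend to $\bar x$. Hence every cluster point of optimal solutions, as $w=(u,z,r)\to\bar w$, belongs to $G(\bar w)$. By boundedness,

$$G(w)\subset\bigcup_jX_j(u,W_j\cap T_j)\quad\text{for }w\text{ near }\bar w .$$

Translate the cubes with $j\ne0$ so that all the cubes are disjoint, and let $\tilde D$ be the union of the resulting copies of $W_j\cap T_j$. On a neighborhood of each piece, compose the objective with the corresponding $X_j$. By means of cutoff functions we obtain a single $C^4$ objective agreeing with these compositions for $w$ near $\bar w$. Its set $\tilde G(w)$ of minimizers over $\tilde D$ consists exactly of the points whose images lie in $G(w)$.

The set $\tilde D$ is compact and is polyhedral near $0$. The directions used in Proposition 2.2 now give the functions

$$-\zeta\cdot(X_j(\bar u,y)-\bar x)\qquad\text{and}\qquad\tfrac12|X_j(\bar u,y)-\bar x|^2 .$$

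These verify (R1) and (R2), because $\nabla_yX_0(\bar u,0)$ is nonsingular and only one point of $\tilde D$ is mapped to $\bar x$. Theorem 2.3 therefore applies to $\tilde G$ at $(\bar w,0)$.

Locally, the diffeomorphism $(w,y)\mapsto(w,X_0(u,y))$ carries $\operatorname{gph}\tilde G$ onto $\operatorname{gph}G$. Its derivative carries the contingent and derivative cones of the first graph onto those of the second. □

**Corollary 5.2.** *Let $D\neq\emptyset$ be either polyhedral convex or defined by finitely many $C^4$ constraints whose active gradients are linearly independent at every point of $D$. Let $f_0$ be of class $C^4$ and bounded below on $D$. Then the proximal multifunction*

$$\Pi(v,\lambda)=\operatorname*{argmin}_{x\in D}\{f_0(x)+|x-v|^2/(2\lambda)\},\qquad\lambda>0,$$

*is proto-differentiable at every point of its graph. So is the multifunction assigning to $v$ its nearest points in $D$.*

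**Proof.** The substitution $(z,r)=(v/\lambda,1/\lambda)$ is a diffeomorphism, and coercivity supplies the existence and local boundedness of solutions. Theorem 5.1 gives the first assertion. When $f_0=0$, the graph of $\Pi$ is the product of $(0,\infty)$ with the graph of the nearest-point multifunction. This gives the second. □

There is no restriction here on the size of $\lambda$ or on the distance from $v$ to $D$. Focal points and points with infinitely many nearest points are included.

We turn to the sharpness of Theorem 2.3.

**Example 5.3.** *Neither (R1) nor (R2) can be omitted, even for $C^\infty$ data.* Let $D=[0,1]$, and let $\varphi\ge0$ be a $C^\infty$ function with zero set $E=\{0\}\cup\{2^{-j}\mid j\ge0\}$. At $(u,x)=(0,0)$, the objective $\varphi(x)+ux$ satisfies (R1), while $\varphi(x)+ux^2$ satisfies (R2). In both cases

$$G(u)=\{0\}\ \text{ for }u>0,\qquad G(0)=E,\qquad G(u)=\{1\}\ \text{ for }u<0 .$$

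The values $t=2^{-j}$ put $(0,1)$ in the contingent cone. The values $t=\frac34 2^{-j}$ exclude it from the derivative cone.

**Example 5.4.** *The proto-derivative can depend on fourth derivatives.* In (1.1) omit $u$, and take $D=\mathbb R_+\times\mathbb R$ and

$$f_0(x)=x_1^2+2x_1x_2^2+\alpha x_2^4,\qquad\alpha>0.\tag{5.1}$$

Then $G(0,0)=\{0\}$, and (A2) holds by coercivity. Consider $\xi=(1,0)$ and the direction $\omega=((2,0),\varrho)$ for $(z,r)$, so that $\psi(y)=-2y_1+\frac\varrho2|y|^2$.

Conditions (a) and (b) hold for every $\varrho$, and (c) says that $\varrho\ge-4$. The sequences in (d) are those with $y_1=O(y_2^2)$. In terms of a limit $k$ of $y_1/y_2^2$, that condition reads

$$-2k+\varrho/2+2\sqrt{k^2+2k+\alpha}\ge0\quad\text{for all }k\ge0 .$$

Thus $\xi$ belongs to the proto-derivative in the direction $\omega$ if and only if

$$\varrho\ge-4\min\{1,\sqrt\alpha\}.$$

**Example 5.5.** *The hypothesis $C^4$ cannot be weakened to $C^3$ with Lipschitz third derivatives.* Choose a $C^\infty$ function $\alpha:(0,\infty)\to[\frac18,8]$ with

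$$\alpha(100v)=\alpha(v),\qquad\alpha=8\ \text{ on }[\tfrac18,8],\qquad\alpha(10)=\tfrac18 .$$

Replace the last term in (5.1) by $x_2^4\alpha(x_2^2)$, understood as $0$ when $x_2=0$. Its derivative of order $k\le4$ is $O(|x_2|^{4-k})$ for $x_2\neq 0$, so $f_0$ has Lipschitz third derivatives. All the other hypotheses of Theorem 2.3 remain valid. We examine $\omega=((2,0),-2)$ and $\xi=(1,0)$.

First let $t=100^{-j}$ with $j\ge1$, and take $z=(2t-2t^2,0)$ and $r=-2t$. With $v=x_2^2$, the objective at $x$ minus its value at $(t,0)$ equals

$$(1-t)(x_1-t)^2+v\,[2x_1-t+v\alpha(v)].$$

The bracket is nonnegative if $x_1\ge t/2$. It is also nonnegative if $v\ge t/8$, since then $v\alpha(v)\ge t$. In the remaining case the first term is at least $t^2/8$ and the second is at least $-t^2/8$. Hence $(t,0)\in G(z,r)$, and $(\omega,\xi)$ is in the contingent cone.

Next let $t=\frac52100^{-j}$, and consider any $(z,r)=t\omega+o(t)$. At a feasible point $t\xi+o(t)$ the objective equals $-t^2+o(t^2)$. The average of its values at the two points $(0,\pm2\sqrt t)$ is

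$$16t^2\alpha(4t)-4t^2+o(t^2)=-2t^2+o(t^2).$$

So $t\xi+o(t)$ is not optimal for large $j$, and $(\omega,\xi)$ is not in the derivative cone. Proto-differentiability fails, although the unperturbed minimizer is unique.

These examples separate Theorem 2.3 from its counterpart for stationary points [1, Theorem 5.6]. That result needs only a differentiable gradient and the linear perturbations, and its formula is the stationarity condition for the quadratic program in (b). The corresponding theorem for global minimizers needs the additional parameter in (R2) and two more derivatives.

Some restriction on the constraints is also unavoidable. Shapiro [15] constructed a closed convex set in the plane whose metric projection is not directionally differentiable. Being Lipschitzian, this projection is not proto-differentiable either [1, Theorem 4.3], so convexity alone cannot replace (A1). We do not know whether Theorem 5.1 extends to semidefinite constraints, or to the Mangasarian–Fromovitz condition in place of linear independence.
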